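# Asymptotically Optimal Audit Rates for Signal-Guided Verifiable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restaking-based inference protocols can use a free statistical signal to decide which queries to re-execute. Shang, Yu and Chen propose such a rule, analyze it against stationary deviations, and optimize the audit budget within their own family of rules. We determine how far the budget can fall over all history-dependent rules when the provider may deviate adaptively. We assume a finite signal with false alarms, perfect audits of the current query, penalties only after a failed audit, and an effective penalty of order at least $1/(1-\delta)$, with discount factor $\delta$ near $1$. Under exact incentive compatibility, past signals save no audits. If the provider may gain a fraction $\varepsilon$ of its honest payoff, the saving depends on one number $x$, proportional to $\varepsilon/\sqrt{1-\delta}$. When the tolerance must hold after every history without a failed audit, the least audit rate, relative to the one-round optimum, is
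$$1-\frac x2\quad(x\le1),\qquad\qquad \frac12e^{(1-x^2)/2}\quad(x\ge1),$$
up to an additive $O(\sqrt{1-\delta})$. We give the corresponding curve for an ex ante tolerance, a one-register mechanism attaining both curves, and the exact exponent at which audits vanish for fixed $\varepsilon$. Affine suspicion scores, including the published one, save only an $O(\sqrt\varepsilon)$ fraction of the one-round optimum in this model.

## 1 Introduction

Verifiable inference by restaking replaces proofs with occasional re-execution. The provider posts stake, and an audit that exposes a cheaper substitute model triggers slashing. Nearly all audits fall on honest work, so their frequency is a main running cost. The protocol also sees cheap evidence, such as token statistics and latency, and it is natural to audit less while that evidence looks normal.

Shang, Yu and Chen [1] develop this idea in a discounted repeated game. Their audit probability is affine in a moving average of a risk signal, and they report a $2.6\times$ reduction in baseline auditing. Their guarantee concerns stationary deviations, and they leave general deviations open. They give no lower bound on the audits needed by other history-dependent rules.

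We solve the audit-budget problem for patient providers, over all such rules and all deviations. Throughout, signals have false alarms, audits are perfect, and only detected cheating is punished. The effective penalty is at least proportional to the expected horizon $N=1/(1-\delta)$. Let $c_1$ be the least audit rate that deters a single cheat using only the current signal.

- **Exact security.** The optimum is $c_1$ (Proposition 1). Against stationary rates bounded away from zero, an audit rate $e^{-\Omega(N)}$ suffices (Proposition 2). A stationary guarantee can therefore understate the required budget exponentially.
- **The optimal trade-off.** With tolerance $\varepsilon$, the optimum is $c_1$ times an explicit function of $\varepsilon\sqrt N$, up to an error $O(c_1/\sqrt N)$ (Theorem 1). The signal laws enter that function only through their $\chi^2$-divergence. This is our main result.
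- **Large tolerances.** Beyond the scale $\varepsilon\asymp N^{-1/2}$, the optimum falls exponentially, and we identify the exponent (Theorem 2).
- **Affine scores.** Every affine rule needs an audit rate of at least $(1-O(\sqrt\varepsilon))c_1$, however patient the provider is (Proposition 3). At small fixed $\varepsilon$, this is exponentially more than necessary.

The optimal mechanism treats the tolerance as a budget. It tracks how much the provider could still gain by cheating and reduces that allowance after suspicious signals. It audits only when the allowance is too small for such reductions to deter.

## 2 Background and Related Work

We take the payoffs, proportional slashing and approximate incentive criterion from [1]. Qazi [2] studies exact incentive compatibility for slashing with a reputation ladder and a constant audit frequency. Directing investigations at suspicious outcomes is classical [3], and we use the one-round optimum only as a benchmark.

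The closest optimization problems are dynamic contracts with costly monitoring, studied by Piskorski and Westerfield [4] and by Chen, Sun and Xiao [5]. There, monitoring substitutes for making the agent's continuation payoff sensitive to noisy outcomes. We use the same substitution, together with the recursive method of [6]. In our setting, however, the honest payoff is constant and cannot respond to signals. The only quantity that can respond is the tolerated gain from future cheating.

Statistical review supports approximate equilibria in Radner's work [7] and in recent test-then-punish strategies [8]. These schemes can punish honest players and do not optimize conclusive audits. The joint role of $\chi^2$-divergence and $1-\delta$ appears in Sugaya and Wolitzky [9]. Square-root thresholds are known for covert communication [10] and covert control [11]. Those results suggest the scale $N^{-1/2}$, but they do not give the audit rate at that scale. We know of no earlier determination of the curves or the exponent below.

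Our lower bound uses a conjugate value function, as in De Meyer's dual games [12]. One branch of that function solves $GG''=-1$, the equation behind the maximal martingale variation of Mertens and Zamir [13]. The mechanism for large tolerances is a state-dependent variant of Page's CUSUM [14].

## 3 Model and Definitions

### 3.1 System Architecture

A provider with stake $S$ serves one query in each round $t=0,1,\dots$ and earns $r>0$. It privately chooses honest execution $\mathsf H$ or cheating $\mathsf C$, which saves $\Delta>0$. A public signal $z_t$ is then drawn afresh from a finite set, with law $P$ after $\mathsf H$ and law $Q$ after $\mathsf C$. We assume that $P\ne Q$ and that both have full support. Write
$$\ell=Q/P,\qquad \Lambda=\max_z\ell(z)=\ell(z^*),\qquad \chi^2=\mathbb E_P(\ell-1)^2,\qquad w=(\ell-1)/\chi .$$
Thus $\mathbb E_Pw=0$, $\mathbb E_Pw^2=1$ and $\mathbb E_Qw=\chi$.

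The protocol next audits round $t$, written $\xi_t=1$, with a probability that may depend arbitrarily on $z_t$ and the public history. An audit reveals the action in that round. The protocol slashes only when it detects a cheat, and then takes at most a fraction $\alpha\in(0,1]$ of the current stake.

We treat two variants. In the first, as in the baseline of [1], the provider is never ejected. In the second, the protocol may eject it after a detection, ending its rewards. "Protocol" always means a rule of this kind.

Full support is a substantive departure from [1]. There the signal is nonnegative with mean zero under honest play, so it never fires on an honest provider. We allow false alarms.

### 3.2 The Repeated Game

The *gain* of a strategy is its expected discounted payoff minus the honest payoff, measured in units of $\Delta$. Define the *effective penalty*
$$K=\begin{cases}\min\Big\{\dfrac{\alpha S}{\Delta},\ \dfrac{\alpha S}{\Delta(1-\delta+\delta\alpha)}-\delta N\Big\}&\text{without ejection},\\[2mm] (\alpha S+\delta rN)/\Delta&\text{with ejection}.\end{cases}$$
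The *maximal response* to a detection slashes the fraction $\alpha$ and ejects if allowed. Otherwise it audits every later round and slashes $\alpha$ at each further cheat.

**Lemma 1 (Effective Penalty).** Consider the provider's continuation gain at its first detection, including the slash but excluding that round's saving. Under every protocol it can secure at least $-K$. Under the maximal response it obtains at most $-K$.

The proof is in Appendix A. We fix $\kappa>0$ and assume throughout that
$$K\ge\kappa N. \tag{1}$$
Implied constants depend only on $(P,Q,\kappa)$ unless stated otherwise, and $\delta$ exceeds a threshold depending on the same data.

**Remark 1 (Scope of the assumption).** With ejection and fixed $r/\Delta$, condition (1) holds automatically for some $\kappa$. Without ejection, it holds for some $\kappa$ when $\alpha$ is fixed and $S/(\Delta N)$ is bounded below by a constant greater than $1$. Essentially that much stake is necessary for exact security, because always cheating saves $\Delta N$ and loses at most $S$. In particular, the bounded-stake corollary of [1] cannot hold without ejection. We use no theorem from [1].

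### 3.3 Incentive Compatibility Notions

A public history is *clean* if it can occur and contains no detected cheat. By full support, these are exactly the histories that can occur under honest play. Undetected cheats have no further effect, so the supremum $V(\omega)\in[0,N]$ of the continuation gain depends only on the clean history $\omega$. Put
$$\theta=\varepsilon r/\Delta,\qquad g=\theta N .$$

**Definition 1 (Approximate SPIC and Audit Rate).** A protocol is *ex ante $\varepsilon$-SPIC* if $V(\varnothing)\le g$. It is *uniformly $\varepsilon$-SPIC* if $V(\omega)\le g$ at every clean history. Its *audit rate* is $c=(1-\delta)\sum_t\delta^t\,\mathbb E\xi_t$ under honest play. The infimal audit rates under the two criteria are $c_{\rm ex}(\varepsilon)\le c_{\rm un}(\varepsilon)$.

The ex ante criterion is the inequality defining approximate subgame-perfect incentive compatibility (SPIC) in [1]. If $\theta\ge1$, no audits are needed.

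In the next lemma, expectations are over one round of honest play, primes denote values at the next history, and $\tilde\ell=\ell(z)(1-\xi)$.

**Lemma 2 (Recursion).** At every clean history,
$$V\ge\delta\,\mathbb EV',\qquad V\ge1-K\,\mathbb E[\ell\xi]+\delta\,\mathbb E[\tilde\ell V']. \tag{2}$$
Conversely, if a protocol uses the maximal response and a function $W\ge0$ satisfies (2) at all clean histories, then $V\le W$.

*Proof.* The provider can play either action and then continue near-optimally. Under $\mathsf C$, the law of $(z,\xi)$ has density $\ell$ with respect to its honest law, and $\xi=1$ means detection. Lemma 1 then gives (2).

For the converse, add $\delta^tW$ to the discounted gain accumulated before round $t$. After a first detection in round $T$, freeze the accumulated savings and replace the added term by $-K\delta^T$. This process is a supermartingale under every strategy. Let $t\to\infty$ and use $W\ge0$ and Lemma 1. ∎

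All our constructions use the maximal response.

## 4 The Limits of Suspicion Scores

### 4.1 Exact Security

The *one-round rule* audits only when $z_t=z^*$, and then with probability $1/(KQ(z^*))$. Its audit rate is
$$c_1=\frac1{K\Lambda}.$$

**Proposition 1 (History Does Not Help).** We have $c_{\rm ex}(0)=c_{\rm un}(0)=c_1$.

*Proof.* If $V(\varnothing)=0$, the first inequality in (2) forces $V=0$ at every clean history. The second then gives $1\le K\mathbb E[\ell\xi]\le K\Lambda\,\mathbb E\xi$ at each of them. The one-round rule satisfies (2) with $W=0$. ∎

The signal thus saves exactly the factor $\Lambda$, and all of that saving comes from the current round.

### 4.2 Stationary Deviations

A deviation has *stationary rate* $p$ if it cheats independently with probability $p$ until its first detection.

**Proposition 2 (Stationary Guarantees Do Not Transfer).** Fix $\underline p\in(0,1]$. For $\delta$ close enough to $1$, some protocol has audit rate $e^{-\Omega(N)}$ and makes every stationary rate in $[\underline p,1]$ unprofitable. The constants may depend on $\underline p$.

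*Proof.* Let $n=\lfloor\min(\kappa,1)N/4\rfloor$, and make no audits in the first $n$ rounds. If $\sum_{t<n}w(z_t)\ge n\chi\underline p/2$, audit every later round. Otherwise never audit.

By Hoeffding's inequality, the test fires with probability $e^{-\Omega(N)}$ under honest play. It fails with probability $e^{-\Omega(N)}$ at any rate $p\ge\underline p$. Given that it fires, the next cheat is detected, at a time $T$ with
$$\mathbb E\delta^T=\frac{\delta^np}{1-\delta+\delta p}\ge\frac34-o(1).$$
The gain is therefore at most $n+o(1)-(K-1)(3/4-o(1))$, which is negative by (1). ∎

This protocol is defeated by behaving honestly for $n$ rounds and then cheating. By Proposition 1, no repair keeps the audit rate below $c_1$ while restoring exact security.

### 4.3 Affine Challenge Schedules

Suppose signals are nonnegative numbers. A protocol is *affine* if, at clean histories, it audits round $t$ with probability
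$$\pi_t=\min\Big\{1,\ c_0+\sum_{j\le t}b_{tj}z_j\Big\}$$
for constants $c_0,b_{tj}\ge0$. This includes the exponentially weighted schedule of [1], applied to per-round signals, with any choice of its parameters.

**Proposition 3 (Affine Scores Save Little).** If $0<\theta<1$, every affine ex ante $\varepsilon$-SPIC protocol satisfies
$$\frac c{c_1}\ge\frac{1-\sqrt\theta}{1+\sqrt\theta/\kappa}.$$

*Proof.* First consider independent signals with laws $R_j\le\Lambda P$. We can sample $P$ by keeping a draw from $R_j$ with probability $1/\Lambda$, and otherwise using another nonnegative draw. The function $f(A)=\min\{1,c_0+A\}$ is increasing and satisfies $f(A')\ge(A'/A)f(A)$ for $0\le A'\le A$, $A>0$. The retained part of the weighted sum has conditional mean $1/\Lambda$ times the whole sum. Hence $\mathbb E_R\pi_t\le\Lambda\,\mathbb E_P\pi_t$.

Now use stationary rate $p$, with first detection time $T$, followed by the continuation in Lemma 1. Apply the preceding bound with $R_t=Q$ and $R_j=(1-p)P+pQ$ for $j<t$. It gives $\Pr(T=t)\le p\Lambda\,\mathbb E_P\pi_t$, so
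$$\mathbb E\delta^T\le p\Lambda Nc=\frac{pN}{K}\cdot\frac c{c_1}.$$
The gain is at least $pN(1-\mathbb E\delta^T)-K\mathbb E\delta^T$. Therefore $\theta\ge p\,[1-(1+p/\kappa)c/c_1]$. Take $p=\sqrt\theta$. ∎

## 5 Mechanism Design for Approximate IC

### 5.1 The Allowance Rule

For $\varepsilon>0$, define
$$h=\sqrt{\frac{2(1-\delta)}\delta},\qquad x=\delta\chi hg=\chi\,\frac{\varepsilon r}\Delta\sqrt{\frac{2\delta}{1-\delta}},\qquad \sigma(s)=\min\{s,1\}.$$
We will use $1/\delta=1+h^2/2$ and $\delta h^2/2=1-\delta$.

The mechanism stores one number, the *allowance* $s_t$, starting from $s_0=x$. It has a cap $X$, equal to $x$ for the uniform criterion and to $\infty$ for the ex ante criterion. In each round it does the following.

1. If $z_t=z^*$, audit with probability $(1-\sigma(s_t))/(KQ(z^*))$. Otherwise do not audit.
2. Set $s_{t+1}=\min\{X,s_t^+\}$, where $s_t^+=s_t/\delta-h\,\sigma(s_t)\,w(z_t)$.

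For small $h$ we have $s_t^+\ge s_t/2$, so the allowance stays positive.

**Lemma 3 (Incentives).** The allowance rule is ex ante $\varepsilon$-SPIC. If $X=x$, it is uniformly $\varepsilon$-SPIC.

*Proof.* Put $W=s/(\delta\chi h)$, so initially $W=g$. Since $\mathbb Ew=0$, we have $\delta\mathbb EW'\le W$. Since $\mathbb E[\ell w]=\chi$, we have $\delta\mathbb E[\tilde\ell W']\le W-\sigma(s)$. Also $K\mathbb E[\ell\xi]=1-\sigma(s)$. Thus (2) holds and $V\le W$. If $X=x$, then $W\le g$ throughout. ∎

### 5.2 Audit Cost

Define
$$\varphi(s)=\begin{cases}1-s/2,&0\le s\le1,\\ \tfrac12e^{(1-s^2)/2},&s\ge1,\end{cases}\qquad\Psi(s)=s\int_s^\infty\frac{\varphi(y)}{y^2}\,dy,\qquad\Psi(0)=1 .$$
Differentiation gives, for $s>0$,
$$\Psi-s\Psi'=\varphi,\qquad\Psi''(s)=\begin{cases}1/(2s),&s\le1,\\ \varphi(s),&s\ge1.\end{cases} \tag{3}$$
Hence $\Psi$ is $C^3$, decreasing and strictly convex on $(0,\infty)$. It satisfies $0<\Psi\le\varphi$, $\Psi'(0+)=-\infty$ and $\Psi'(\infty)=0$. Checking the two ranges in (3) shows that
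$$\Psi=1-\sigma+s\Psi'+\sigma^2\Psi''. \tag{4}$$

**Lemma 4 (Cost of the Allowance Rule).** The ratio $c/c_1$ is at most $\Psi(x)+O(h)$ if $X=\infty$, and at most $\varphi(x)+O(h)$ if $X=x$.

*Proof.* The increment $s^+-s=h^2s/2-h\sigma w$ has mean $h^2s/2$, second moment $h^2\sigma^2+h^4s^2/4$, and magnitude $O(hs)$. By (3), both $s^2\Psi''(s)$ and $s^3\Psi'''(s)$ are bounded. Since $s^+\ge s/2$, Taylor's theorem and (4) give, uniformly in $s$,
$$\delta\,\mathbb E\Psi(s^+)=\Psi(s)-(1-\delta)(1-\sigma(s))+O(h^3).$$

Let $F(s)=\Psi(s)-s\Psi'(X)\ge0$. The same identity holds for $F$, because $\delta\mathbb Es^+=s$. When $X$ is finite, $F$ is minimized at $X$, so applying the cap cannot increase $F$. Multiply by $\delta^t$ and sum to obtain
$$\frac c{c_1}=(1-\delta)\sum_t\delta^t\,\mathbb E[1-\sigma(s_t)]\le F(x)+O(h^3N).$$
Finally, $h^3N=O(h)$, and $F(x)$ equals $\Psi(x)$ or $\varphi(x)$ in the two cases. ∎

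## 6 Equilibrium Analysis

### 6.1 Main Theorem

**Theorem 1 (Main Theorem).** In the model of Section 3, under (1), uniformly over $\varepsilon\ge0$,
$$\frac{c_{\rm un}(\varepsilon)}{c_1}=\varphi(x)+O\big(\sqrt{1-\delta}\big),\qquad\frac{c_{\rm ex}(\varepsilon)}{c_1}=\Psi(x)+O\big(\sqrt{1-\delta}\big).$$

Lemmas 3 and 4 give the upper bounds. For the lower bounds, we combine the two inequalities in (2) with multipliers that evolve with the history. These are governed by
$$G(q)=\min_{s\ge0}\{\Psi(s)+qs\},\qquad u(q)=\min\{1,2G(q)\},\qquad\nu(q)=\frac{h\,u(q)}{2\chi}\qquad(q>0).$$

**Lemma 5 (The Dual Function).** The functions $G$ and $u$ are concave and nondecreasing, with values in $(0,1]$. The function $G$ is $C^3$, and
$$G=u+\tfrac14u^2G'',\qquad uG'\le1,\qquad u^2|G''|\le2,\qquad u^3|G'''|\le4. \tag{5}$$
For $q\le1$, we also have $G(q)\le q(2+\log(1/q))$.

*Proof.* Concavity and monotonicity follow from the definition. The minimizer $\gamma$ satisfies $\Psi'(\gamma)=-q$. Therefore $G=\varphi(\gamma)$, $G'=\gamma$ and $G''=-1/\Psi''(\gamma)$.

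If $\gamma\le1$, then $u=1$, $G=1-\gamma/2$, $G''=-2\gamma$ and $G'''=4\gamma$. If $\gamma\ge1$, then $u=2G=e^{(1-\gamma^2)/2}$, $G''=-1/G$ and $G'''=\gamma/G^2$. These expressions agree at $\gamma=1$. They give (5), using $\gamma e^{(1-\gamma^2)/2}\le1$.

For the last claim, use $\Psi(s)\le\varphi(s)\le2e^{-s}$ at $s=\log(1/q)$. ∎

Fix any protocol. At a clean history, now write $s=\delta\chi hV$, $s'=\delta\chi hV'$ and $\lambda=\mathbb E\xi/c_1$.

**Lemma 6 (One-Step Lower Bound).** Let $q\ge h^2$, $p\ge\nu(q)$ and $d=\nu(q)(\tilde\ell-1)$. Then $\nu(q)\le q/2$, and
$$(1+O(h))(1-\delta)\lambda\ \ge\ G(q)-ps-\delta\,\mathbb E\big[G(q+d)-(p+d)s'\big]-O(h^3). \tag{6}$$

*Proof.* The ratio $G(q)/q$ is nonincreasing. Lemma 5 therefore gives $\nu(q)/q=O(h\log(1/h))\le1/2$. In particular, $q+d\ge q/2$.

Put $k=\mathbb E[\ell\xi]$, so $k\le\lambda/K\le(1-\delta)\lambda/\kappa$. Rescaled, (2) implies
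$$s\ge\delta\mathbb Es',\qquad s\ge\delta\chi h(1-\lambda)+\delta\mathbb E[\tilde\ell s'].$$
Add these with weights $p-\nu$ and $\nu$. Since $\delta\chi h\nu=(1-\delta)u$ and $u\le1$,
$$ps\ge\delta\,\mathbb E[(p+d)s']+(1-\delta)(u-\lambda). \tag{7}$$

Next, $\mathbb Ed=-\nu k$ and $|d|\le\Lambda\nu$, while
$$\mathbb Ed^2=\nu^2\big(\chi^2+\mathbb E[\xi\ell(2-\ell)]\big)\le\nu^2(\chi^2+2k).$$
Concavity gives $u\ge u(q)/2$ on $[q/2,\infty)$, so $|G'''|\le32/u(q)^3$ there. Taylor's theorem and the bounds in (5) yield
$$\mathbb EG(q+d)\ge G+\tfrac18h^2u^2G''-O(hk+h^3).$$
Multiplying by $\delta$ and using the identity in (5), we obtain
$$(1-\delta)u\ge G(q)-\delta\,\mathbb EG(q+d)-O(hk+h^3). \tag{8}$$
Combine (7) and (8) with the bound on $k$. ∎

*Proof of Theorem 1.* The case $x=0$ is Proposition 1, so let $x>0$. Set $q_0=-\Psi'(x)$. Then
$$G'(q_0)=x,\qquad G(q_0)=\varphi(x),\qquad G(q_0)-q_0x=\Psi(x).$$
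All processes below run along the honest path, on which $c/c_1=(1-\delta)\sum_t\delta^t\mathbb E\lambda_t$.

*Ex ante criterion.* Here $s_0\le x$. Put $p_t=q_t$ and $q_{t+1}=q_t+d_t$ until the first time $\tau$ at which $q_\tau<h^2$. Let $\Phi_t=G(q_t)-q_ts_t$. Multiply (6) by $\delta^t$ and sum over $t<\tau\wedge n$:
$$(1+O(h))\frac c{c_1}\ge\Phi_0-\mathbb E\big[\delta^{\tau\wedge n}\Phi_{\tau\wedge n}\big]-O(h).$$
We have $\Phi_0\ge\Psi(x)$, $\Phi_t\le1$ and $\Phi_\tau\le G(h^2)=O(h)$. Letting $n\to\infty$ gives $c/c_1\ge\Psi(x)-O(h)$.

*Uniform criterion.* Here $s_t\le x$ for all $t$. If $q_0<h^2$, then $\varphi(x)=O(h)$ and there is nothing to prove. Otherwise put
$$q_{t+1}=\max\{q_0,\ q_t+d_t\},\qquad p_t=q_t-q_0+\nu(q_0),\qquad\Phi_t=G(q_t)-p_ts_t .$$
Since $\nu(q)/q$ is nonincreasing and $\nu(q_0)\le q_0/2$, we have $p_t\ge\nu(q_t)$. Hence (6) applies in every round.

Resetting $q_t+d_t$ to $q_0$ raises both multipliers by the same amount. On the interval crossed, $G'\ge x\ge s_{t+1}$. Consequently,
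$$\Phi_{t+1}\ge G(q_t+d_t)-(p_t+d_t)s_{t+1}.$$
Summing (6) and using $\Phi_t\le1$ gives $(1+O(h))\,c/c_1\ge\Phi_0-O(h)$. Finally, (5) gives
$$\Phi_0\ge\varphi(x)-\nu(q_0)G'(q_0)\ge\varphi(x)-\frac h{2\chi}.\qquad∎$$

The ex ante multipliers have a concrete meaning. Consider the deviation that cheats with probability $\nu(q_t)/q_t$ until time $\tau$. Then $q_t/q_0$ is the likelihood ratio of a clean history under this deviation relative to honest play. The provider cheats less as evidence against it accumulates and more as that evidence fades.

### 6.2 Large Tolerances

For large $x$, the additive error in Theorem 1 exceeds the main term. The next result covers that range. Let $D(a)=\mathrm{KL}\big((1-a)P+aQ\,\|\,P\big)$, and define
$$y(v)=\min_{v<a\le1}\frac{D(a)}{a-v},\qquad I(\theta)=\int_0^\theta y(v)\,dv .$$

**Theorem 2 (The Audit Exponent).** Fix $\theta_0<1$ and assume (1). There is an $x_0$ such that, whenever $\theta\le\theta_0$ and $x\ge x_0$, both $c=c_{\rm ex}(\varepsilon)$ and $c=c_{\rm un}(\varepsilon)$ satisfy
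$$\log\frac{c_1}c=\frac{I(\theta)}{1-\delta}+O(x^{4/3}).$$
The main term is $\Theta(x^2)$, and $I(\theta)\sim\chi^2\theta^2$ as $\theta\to0$. The constants may also depend on $\theta_0$.

The proof is in Appendix A. Informally, an allowance at level $v$ is depleted at speed $a-v$ when honest signals resemble cheating at rate $a$. Such signals have large-deviation cost $D(a)$ per round, so $I(\theta)$ is the least cost of exhausting the allowance.

## 7 Evaluation

The table evaluates the two limit curves. It is not a simulation.

| $x$ | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Uniform, $\varphi(x)$ | 0.950 | 0.750 | 0.500 | 0.112 | 0.0092 |
| Ex ante, $\Psi(x)$ | 0.802 | 0.413 | 0.172 | 0.018 | 0.0008 |

For illustration, take $N=10^6$ queries, $\Delta/r=0.25$ and $\chi=1$. Then $x=1$ corresponds to $\varepsilon\approx0.018\%$, and $x=3$ to $\varepsilon\approx0.053\%$.

These asymptotics are intended for per-query rounds. At the daily discount factors $0.92$–$0.98$ used in [1], we have $h>0.2$, and we make no numerical claim. Lemma 3 has no approximation error, so the mechanism's security guarantee does not depend on how close its cost is to the limit.

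## 8 Conclusion

In this model, the value of remembering a noisy signal is set by the cheating gain that the protocol tolerates. The saving is zero under exact security and negligible for $\varepsilon\ll\sqrt{1-\delta}$. At that scale it follows $\varphi$ or $\Psi$, and beyond it the audit rate falls exponentially. Affine scores miss this transition, and a single allowance register attains it. Retroactive audits, erroneous audits, several possible substitute models, and penalties with $K=o(N)$ remain outside our results.

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 1

With ejection, a provider that turns honest loses at most $\alpha S$ and its future rewards $\delta rN$. The maximal response takes both.

Without ejection, turning honest loses at most $\alpha S$. Alternatively, the provider can always cheat, saving $\delta\Delta N$ from the next round onward. Its cumulative slashing over the detection round and the next $j$ rounds is at most $S(1-(1-\alpha)^{j+1})$. Summation by parts bounds the discounted slashing by $\alpha S/(1-\delta+\delta\alpha)$. The better of these two options secures $-K$.

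For the converse, at stake $b$ put
$$A(b)=\Delta N-\frac{\alpha b}{1-\delta+\delta\alpha},\qquad R(b)=\max\{0,A(b)\}.$$
Then $A(b)=\Delta-\alpha b+\delta A((1-\alpha)b)$. Moreover, $A((1-\alpha)b)<0$ implies $\alpha b\ge\Delta$. In either case,
$$R(b)\ge\max\{\delta R(b),\ \Delta-\alpha b+\delta R((1-\alpha)b)\}.$$
Thus $R$ bounds the monetary gain under permanent auditing. The loss at first detection is at least $\alpha S-\delta R((1-\alpha)S)=K\Delta$. ∎

### A.2 Proof of Theorem 2

Put $m_a(z)=\log(1+a(\ell(z)-1))$. Full support gives $|m_a|=O(a)$. We have $D(0)=D'(0)=0$ and
$$D'(a)=\mathbb E_Qm_a-\mathbb E_Pm_a,\qquad D''(a)=\mathbb E_P\frac{(\ell-1)^2}{1+a(\ell-1)}=\Theta(1).$$
Hence $D(a)=\Theta(a^2)$.

Let $a(v)$ attain the minimum defining $y(v)$. The first-order condition gives $D'(a(v))\le y(v)$, with equality if $a(v)<1$. The function $y$ is increasing, so $I$ is convex.

Set $\theta_1=(1+\theta_0)/2$. For $0<v\le\theta_1$, testing $a=v/\theta_1$ gives $y(v)=O(v)$. Also $y(v)\ge D(a(v))/a(v)=\Omega(a(v))$ and $a(v)>v$. Therefore
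$$a(v)=\Theta(v),\qquad y(v)=\Theta(v). \tag{9}$$
This shows that $NI(\theta)=\Theta(x^2)$. Since $D(a)\sim\chi^2a^2/2$ near zero, $y(v)\sim2\chi^2v$ and $I(\theta)\sim\chi^2\theta^2$. Taking $x_0$ large also makes $N$ large.

**Upper bound on $c_{\rm un}$.** Maintain a state $W\le g$, initially $g$. With $v=W/N$, $a=a(v)$ and $y=y(v)$, put
$$W^+=W-\frac{m_a(z)}{\delta y}.$$
By (9), $|W^+-W|\le B$ for a constant $B$. While $W>B$, make no audit and move to $\min\{g,W^+\}$. At the first time $\tau$ with $W\le B$, switch permanently to the one-round rule, and set all later states to zero.

Inequalities (2) clearly hold from time $\tau$ on. Before then, let $Y=W-\delta W^+=v+m_a/y$ and $\rho=D'(a)/y$. We have
$$(1-a)\mathbb E_PY+a\,\mathbb E_QY=v+D(a)/y=a,\qquad\mathbb E_QY-\mathbb E_PY=\rho .$$
Since $\rho\le1$, with equality unless $a=1$, it follows that $\mathbb E_PY=a(1-\rho)\ge0$ and $\mathbb E_QY=1$. These are the two inequalities in (2), and the cap preserves them. The protocol is therefore uniformly $\varepsilon$-SPIC, with audit rate $c_1\mathbb E\delta^\tau$.

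On $[0,g+B]$, define $f(W)=\exp(-\delta NI(W/N))$. For large $N$, all arguments $W/N$ are at most $\theta_1$. Convexity of $I$ gives $f(W^+)\le f(W)e^{m_a}$, so $\mathbb E_Pf(W^+)\le f(W)$.

Let
$$F(W)=f(W)+y\big((g+B)/N\big)f(g)\,W .$$
This function is nondecreasing on $[g,g+B]$, so the cap cannot increase it. Together with $\delta\mathbb E_PW^+\le W$, this makes $\delta^tF(W_t)$ a nonnegative supermartingale up to $\tau$. Since $f(B)=\Omega(1)$,
$$\mathbb E\delta^\tau\le F(g)/f(B)=O(x^2)\,e^{-NI(\theta)}.$$

**Lower bound on $c_{\rm ex}$.** Fix an ex ante $\varepsilon$-SPIC protocol with audit rate $c$. Put $\eta=x^{-2/3}$ and $v_0=(1+\eta)\theta$, which is at most $\theta_1$ for large $x_0$. Define
$$a_t=a(v_t),\qquad v_{t+1}=v_t-\frac{a_t-v_t}{\delta N}.$$
By (9), the sequence $v_t$ is positive and decreasing, and $a_t=O(\theta)$. The recursion reads $Nv_t=a_t+\delta Nv_{t+1}$. Hence
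$$\sum_{j\ge t}\delta^{j-t}a_j=Nv_t\le(1+\eta)g, \tag{10}$$
with equality at $t=0$.

Since $y$ is increasing and the steps $v_t-v_{t+1}$ are $O(1/N)$, comparison with the integral gives
$$H:=\sum_tD(a_t)=\delta N\sum_ty(v_t)(v_t-v_{t+1})\le NI(v_0)+O(1)\le NI(\theta)+O(x^{4/3}).$$

Sample independent action–signal pairs in advance, with cheating probability $a_t$ in round $t$. Put $L_t=\exp\sum_{j<t}m_{a_j}(z_j)$. The summands are independent, with means $D(a_j)\ge0$ and total variance $O(\sum a_j^2)=O(x^2)$. By Kolmogorov's maximal inequality, there is an $M$ such that
$$\log M=H+O(x/\sqrt\eta)\le NI(\theta)+O(x^{4/3}),\qquad\Pr\big(\sup_tL_t>M\big)\le\eta/4 .$$

The provider follows the sampled actions until $L_t$ first exceeds $M$, and is honest thereafter. If it is detected, at time $T$, it uses the continuation in Lemma 1. It is still following the sample in round $t$ with probability at least $1-\eta/4-\Pr(T<t)$, and this event is independent of the sampled action in round $t$. Its gain is at most $g$, so (10) gives
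$$g\ge(1-\eta/4)(1+\eta)g-(K+2g)\,\mathbb E\delta^T .$$
Thus $(K+2g)\mathbb E\delta^T\ge\eta g/2$.

On a clean history at which the provider is still following the sample, the likelihood ratio relative to honest play is
$$\prod_{j<t}(1-a_j+a_j\tilde\ell_j)\le L_t\le M .$$
Therefore $\Pr(T=t)\le Ma_t\Lambda\,\mathbb E_{\rm honest}\xi_t$. Summing and using $a_t=O(\theta)$ gives $\mathbb E\delta^T=O(M\Lambda gc)$.

Finally, $g\le N\le K/\kappa$, so $c/c_1=K\Lambda c=\Omega(\eta/M)$. Taking logarithms and using $c_{\rm ex}\le c_{\rm un}$ completes the proof. ∎

## References

1. Z. Shang, Y. Yu, K. Chen. Repeated-game security for restaking-based verifiable inference. arXiv:2608.09055, 2026.
2. M. Qazi. A repeated-game framework for incentives in decentralized infrastructure protocols. arXiv:2608.12576, 2026.
3. S. Baiman, J. Demski. Economically optimal performance evaluation and control systems. *Journal of Accounting Research* 18, 1980.
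4. T. Piskorski, M. Westerfield. Optimal dynamic contracts with moral hazard and costly monitoring. *Journal of Economic Theory* 166, 2016.
5. M. Chen, P. Sun, Y. Xiao. Optimal monitoring schedule in dynamic contracts. *Operations Research* 68(5), 2020.
6. D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58(5), 1990.
7. R. Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49(5), 1981.
8. A. Capitaine, A. Scheid, E. Boursier, A. Durmus, M. I. Jordan. Test-then-punish: a statistical approach to repeated games. arXiv:2603.05619, 2026.
9. T. Sugaya, A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica* 91(5), 2023.
10. B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications* 31(9), 2013.
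11. E. D. Santi, G. Chen, D. Gündüz. A square-root law for covert control of Markov decision processes. arXiv:2612.48345.
12. B. De Meyer. Repeated games, duality and the central limit theorem. *Mathematics of Operations Research* 21(1), 1996.
13. J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27, 1977.
14. E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.
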